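# A SHARP SHANNON LOWER BOUND FOR SQUARED-ERROR COMPRESSION WITH DISTRIBUTION SHIFT AND LIMITED COMMON RANDOMNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A code that compresses a source with law $p_X$ into a reconstruction with law $p_Y$ has mean squared error at least $W_2^2(p_X,p_Y)$. We determine how small the excess over this value can be, given the two differential entropies. For all laws on $\mathbb R^d$ with finite second moments, every code of rate $R$ and common randomness rate $C$, at any blocklength, has excess at least
$$2d\sqrt{N(X)N(Y)}\Big(1-\sqrt{(1-e^{-2R/d})(1-e^{-2(R+C)/d})}\Big),$$
where $N$ denotes entropy power. Isotropic Gaussian pairs attain the bound in the limit of long blocks. The converse comes from an inequality for Markov chains whose boundary cases include the entropic form of the Blaschke–Santaló inequality and a strengthening of Nelson's hypercontractivity with symmetric exponents. We prove it by evolving the transport potentials along a Hamilton–Jacobi flow. No regularity of the transport map is assumed.

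## 1 INTRODUCTION

In denoising and super-resolution, the output of a decoder should follow the distribution of clean data, which differs from that of the encoder's input. Liu et al. (2022) modelled this task as optimal transport through an entropy bottleneck. Under squared error, the transport cost $W_2^2(p_X,p_Y)$ is unavoidable. The cost of compression is therefore the *excess* distortion above $W_2^2$.

Two of their examples have a common shape. Without common randomness, their scalar code from $\mathrm{Unif}[0,a]$ to $\mathrm{Unif}[0,b]$ has excess $\frac{ab}{6}e^{-2R}$ when $e^R$ is an integer. The optimal block code between scalar Gaussians has excess $2\sigma_X\sigma_Ye^{-2R}$. Each expression is a product of a source scale, a target scale and a function of the rate.

Both examples have an affine transport map, and the general converses in this literature do not extend the pattern. The lower bound of Liu et al. (2022) tends to zero as $R\to\infty$. Its refinement by Xie et al. (2024) tends to the transport cost between Gaussians with the same means and variances. Unless that cost equals $W_2^2(p_X,p_Y)$, both bounds eventually fall below the trivial one.

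We show that the product form is a general lower bound, with entropy powers supplying the scales. We also allow a rate constraint on the common randomness, an extension suggested by Liu et al. (2022). Throughout, the distortion is squared error and the laws have finite second moments. Our contributions are the following.

- We prove a sharp inequality for Markov chains $X\leftrightarrow Z\leftrightarrow Y$. It bounds the excess distortion from below in terms of $h(X)$, $h(Y)$, $I(X;Z)$ and $I(Y;Z)$ (Theorem 1).
- We deduce that isotropic Gaussians minimize the asymptotic excess among all pairs with given finite differential entropies, at every rate and every amount of common randomness (Theorem 2). Without common randomness, replacing entropy powers by variances turns the bound into an upper bound for long blocks (Theorem 3).
- We obtain an optimal Wasserstein remainder in the entropic form of symmetric Gaussian hypercontractivity (Corollary 1).

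## 2 THEORETICAL FORMULATION

Logarithms are natural. The laws $p_X,p_Y$ are on $\mathbb R^d$ and have finite second moments. We write
$$\mathrm{Var}(X)\triangleq\mathbb E\|X-\mathbb EX\|^2,\qquad N(X)\triangleq\frac{e^{2h(X)/d}}{2\pi e},\qquad \rho(a)\triangleq\sqrt{1-e^{-2a/d}}.$$
We set $\rho(\infty)=1$, and $N(X)=0$ if $X$ has no density or $h(X)=-\infty$. Auxiliary variables take values in standard Borel spaces.

### 2.1 THE LOWER BOUND

**Definition 1** (Transport with Entropy Bottleneck and Limited Common Randomness). Let $R\in[0,\infty)$ and $C\in[0,\infty]$. Consider joint laws $p_U\,p_X^{\otimes n}\,p_{Z|X^n,U}\,p_{Y^n|Z,U}$ under which $Y^n\sim p_Y^{\otimes n}$. Define
$$D^{(n)}(p_X,p_Y,R,C)\triangleq\inf\ \tfrac1n\mathbb E\|X^n-Y^n\|^2\quad\text{s.t.}\quad H(Z|U)\le nR,\quad H(U)\le nC,$$
where $U$ is unrestricted if $C=\infty$. Let $D^{(\infty)}\triangleq\inf_nD^{(n)}$.

For $n=1$, the cases $C=0$ and $C=\infty$ are the functions $D_{\rm ncr}$ and $D_{\rm cr}$ of Liu et al. (2022). Our main result is the following inequality.

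**Theorem 1.** *Let $X\leftrightarrow Z\leftrightarrow Y$ be a Markov chain, where $X,Y\in\mathbb R^d$ have finite second moments. If $I(X;Z)\le R_1$ and $I(Y;Z)\le R_2$ with $R_1,R_2\in[0,\infty]$, then*
$$\mathbb E\|X-Y\|^2\ \ge\ W_2^2(p_X,p_Y)+2d\sqrt{N(X)N(Y)}\,\big(1-\rho(R_1)\rho(R_2)\big).\tag{1}$$

The transport cost appears in full, and the additional term does not depend on the transport map. The operational consequence is as follows.

**Theorem 2.** *For all $p_X,p_Y$ with finite second moments, all $R,C$ and all $n\in\{1,2,\dots,\infty\}$,*
$$D^{(n)}(p_X,p_Y,R,C)-W_2^2(p_X,p_Y)\ \ge\ 2d\sqrt{N(X)N(Y)}\,\big(1-\rho(R)\rho(R+C)\big).\tag{2}$$
*Equality holds for $n=\infty$ when both laws are isotropic Gaussians. Hence the right side is the exact minimum of $D^{(\infty)}-W_2^2$ over all pairs with prescribed finite $h(X)$ and $h(Y)$.*

The value for Gaussian pairs is due to Xie et al. (2024). The new part is the converse for all other pairs. Since $2\rho(R)\rho(R+C)\le\rho(R)^2+\rho(R+C)^2$, it implies the simpler estimate
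$$D^{(n)}-W_2^2\ \ge\ d\sqrt{N(X)N(Y)}\,\big(1+e^{-2C/d}\big)e^{-2R/d}.\tag{3}$$

The next result shows that the exponent in (3) is correct for long blocks whenever both entropies are finite.

**Theorem 3.** *Let $\sigma_X^2=\mathrm{Var}(X)/d$ and $\sigma_Y^2=\mathrm{Var}(Y)/d$ be finite. Then for all $R$ and $C$,*
$$D^{(\infty)}(p_X,p_Y,R,C)-W_2^2(p_X,p_Y)\le2d\,\sigma_X\sigma_Y\,e^{-2R/d}.$$

At $C=0$, the asymptotic excess thus lies between $2d\sqrt{N(X)N(Y)}\,e^{-2R/d}$ and $2d\sigma_X\sigma_Ye^{-2R/d}$. This parallels the entropy power and variance bounds of Shannon (1959).

### 2.2 NUMERICAL EXAMPLES

Let $X\sim\mathrm{Unif}[0,a]$ and $Y\sim\mathrm{Unif}[0,b]$, so that $\sqrt{N(X)N(Y)}=ab/(2\pi e)$. By (3), block coding and common randomness together can reduce the excess $\frac{ab}6e^{-2R}$ of Liu et al. (2022) by a factor of at most
$$\frac{\pi e}{3(1+e^{-2C})}.$$
This is about $1.42$ at $C=0$ and $2.85$ at $C=\infty$. For this affine pair, the case $C=0$ also follows from Xie et al. (2024).

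For a nonlinear shift, let $X\sim\mathrm{Unif}[0,1]$ and $Y\sim\mathcal N(0,1)$. Here $W_2^2=\frac43-\frac1{\sqrt\pi}$, whereas the bound of Xie et al. (2024) tends to the smaller number $\frac43-\frac1{\sqrt3}$. At $C=0$, Theorems 2 and 3 give
$$0.483\,e^{-2R}\le D^{(\infty)}-W_2^2\le0.578\,e^{-2R}\qquad\text{for every }R\ge0.$$

## 3 CONSEQUENCES FOR GAUSSIAN INEQUALITIES

When $Z$ is constant, (1) says that some coupling of $p_X$ and $p_Y$ satisfies
$$\mathbb E\langle X-\mathbb EX,\,Y-\mathbb EY\rangle\ge d\sqrt{N(X)N(Y)}.\tag{4}$$
This is the symmetrized Talagrand inequality of Fathi (2018), optimized over dilations. That inequality is equivalent to the functional Blaschke–Santaló inequality. Our proof uses neither.

At the other extreme, $Z=Y$ gives the following. Let $\gamma$ be the standard Gaussian law on $\mathbb R^d$, and let $\gamma_\theta$ be its Gaussian self-coupling with cross-covariance $\theta I$.

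**Corollary 1.** *Let $0<\theta<1$. For every law $p_{X,Y}$ on $\mathbb R^{2d}$ with finite second moments,*
$$(1+\theta)\,\mathrm{KL}(p_{X,Y}\|\gamma_\theta)\ge\mathrm{KL}(p_X\|\gamma)+\mathrm{KL}(p_Y\|\gamma)+\frac{\theta}{2(1-\theta)}W_2^2(p_X,p_Y).$$
*Equality holds for every translate of $\gamma_\theta$.*

Without the last term, this is the hypercontractive inequality of Nelson (1973) from $L^{1+\theta}$ to $L^{1+1/\theta}$, in entropic form.

These extremes suggest two shortcuts to Theorem 2. Applying (4) conditionally on $Z$ proves (1) with $e^{-(R_1+R_2)/d}$ in place of $1-\rho(R_1)\rho(R_2)$. Using only $I(X;Y)\le R_1$ can give at best $1-\rho(R_1)$. These factors are sharp at $C=0$ and $C=\infty$, respectively. Both are strictly too small whenever $R>0$ and $0<C<\infty$, so the proof has to treat the whole chain.

## 4 RELATED WORKS

Saldi et al. (2015) gave a single-letter characterization of output-constrained coding with limited common randomness. Wagner (2022) evaluated it for equal Gaussian laws, and Xie et al. (2024) for different scalar Gaussian laws. Transport to a Gaussian marginal under a mutual information constraint is studied by Bai et al. (2023) and J. Liu (2026). Zou et al. (2026) prove a Gaussian extremal inequality for self-couplings and apply it to rate-distortion-perception coding.

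The closest earlier bound we know that retains $W_2^2$ comes from entropic optimal transport. Discarding the Fisher information in its dynamic formulation (Chizat et al., 2020; Conforti & Tamanini, 2021) gives, for sufficiently regular marginals,
$$\mathbb E\|X-Y\|^2+\varepsilon I(X;Y)\ge W_2^2-\tfrac d2\varepsilon\log(\pi\varepsilon)+\tfrac\varepsilon2\big(h(X)+h(Y)\big).$$
This is asymptotically exact as $\varepsilon\to0$ under regularity assumptions; see Cardoso-Perelló et al. (2026). Optimizing $\varepsilon$ bounds the excess below by $d\sqrt{N(X)N(Y)}\,e^{-2R/d}$. Theorem 2 improves this by a factor of at least $1+e^{-2C/d}$, and by the factor $2/(1+\rho(R))$ at $C=\infty$.

Our method has precedents in convex geometry. Nakamura & Tsuji (2024) proved the even functional Blaschke–Santaló inequality by monotonicity along heat flow. Klartag (2018) used second-order optimality to compare the covariances of a convex body and its polar. Bobkov et al. (2001) connected Hamilton–Jacobi semigroups with hypercontractivity. Here second-order optimality of a Markov chain yields monotonicity along a Hamilton–Jacobi flow.

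## 5 CONCLUSION AND FUTURE WORK

We found the best lower bound on excess squared error that depends only on the dimension, the two differential entropies and the two rates. We have not classified the equality cases. We also leave open whether the factor $e^{-2R/d}$ in Theorem 3 can be replaced by $1-\rho(R)\rho(R+C)$ for all $C$.

# A THEORETICAL RESULTS

## A.1 VARIATIONAL FORMULATION

Fix distinct $R_1,R_2\in(0,\infty)$. Put $\rho_i=\rho(R_i)$, $r=\rho_1\rho_2$ and
$$\lambda_1\triangleq\frac{\rho_2(1-\rho_1^2)}{\rho_1(1-r)},\qquad\lambda_2\triangleq\frac{\rho_1(1-\rho_2^2)}{\rho_2(1-r)}.$$
Direct computation gives
$$\alpha\triangleq\lambda_1+\lambda_2-2=\frac{(\rho_1-\rho_2)^2}{r(1-r)}>0,\qquad\beta\triangleq1-\lambda_1\lambda_2=\frac{(\rho_1-\rho_2)^2}{(1-r)^2}>0.\tag{5}$$

Call a chain $X\leftrightarrow Z\leftrightarrow Y$ *admissible* if $X,Y$ have finite second moments and $h(X)$, $h(Y)$, $I(X;Z)$, $I(Y;Z)$ are finite. Call a pair of convex functions $\phi,\psi:\mathbb R^d\to\mathbb R$ *regular* if both have Lipschitz gradients and, for some $\eta>0$,
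$$G(x,y)\triangleq\phi(x)+\psi(y)-\langle x,y\rangle\ge\eta(\|x\|^2+\|y\|^2).$$
For a regular pair, let $M(\phi,\psi)$ be the supremum over admissible chains of
$$F\triangleq h(X)+h(Y)-\lambda_1I(X;Z)-\lambda_2I(Y;Z)-\mathbb E\,G(X,Y).$$
The goal is to bound $M(\phi,\psi)$ by
$$M_*\triangleq d\log\frac{2\pi e}{1-r}-\lambda_1R_1-\lambda_2R_2-d.$$

We use the Moreau envelope $Q_t\phi(x)\triangleq\min_{x'}\{\phi(x')+\|x-x'\|^2/(2t)\}$, with $Q_0\phi=\phi$, and its standard properties. For proper, lower semicontinuous, convex $\phi$ and $t>0$, the function $Q_t\phi\le\phi$ is finite and convex, and its gradient is $1/t$-Lipschitz. If $\nabla\phi$ is $L$-Lipschitz, so is $\nabla Q_t\phi$. Also, $Q_sQ_t=Q_{s+t}$.

## A.2 PROOFS OF THE MAIN RESULTS

*Proof of Theorem 1.* We use Lemmas 4 and 5, proved in Appendix A.3.

**Step 1: regular pairs.** Let $(\phi,\psi)$ be regular, with $L$-Lipschitz gradients. Put $\phi_t=Q_t\phi$ and $\psi_t=\psi+\frac t2\|\cdot\|^2$. By Lemma 4, this pair is regular and $M(\phi,\psi)\le M(\phi_t,\psi_t)$.

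The pair $(\phi_t(c\,\cdot),\psi_t(\cdot/c))$ has the same value of $M$, by the substitution $(X,Y)\mapsto(X/c,cY)$. For $c^4=t(L+t)$, both of its gradients are $\sqrt{1+L/t}$-Lipschitz. Letting $t\to\infty$, Lemma 5 gives
$$M(\phi,\psi)\le M_*.\tag{6}$$

**Step 2: distinct rates in $(0,\infty)$.** The theorem is trivial if $N(X)N(Y)=0$, so assume that the chain is admissible. Let
$$g\triangleq\tfrac12\big(\mathbb E\|X-Y\|^2-W_2^2(p_X,p_Y)\big).$$
Kantorovich duality (Villani, 2003, Theorem 2.9) provides proper, lower semicontinuous, convex functions $f_1\in L^1(p_X)$ and $f_2\in L^1(p_Y)$ with
$$f_1(x)+f_2(y)\ge\langle x,y\rangle,\qquad\mathbb E[f_1(X)+f_2(Y)-\langle X,Y\rangle]=g.$$
For $0<s\le\frac12$ and $a,b\in\mathbb R^d$,
$$\begin{aligned}\langle x+a,y+b\rangle+\frac{\|a\|^2+\|b\|^2}{2s}&\ge\langle x,y\rangle+\langle a,y\rangle+\langle b,x\rangle+\frac{1-s}{2s}(\|a\|^2+\|b\|^2)\\&\ge\langle x,y\rangle-s(\|x\|^2+\|y\|^2).\end{aligned}$$
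Hence $\phi=Q_sf_1+2s\|\cdot\|^2$ and $\psi=Q_sf_2+2s\|\cdot\|^2$ form a regular pair, and $\mathbb E\,G\le g+2s\,\mathbb E(\|X\|^2+\|Y\|^2)$. Apply (6), use the rate constraints and let $s\to0$. This gives
$$h(X)+h(Y)-g\le d\log\frac{2\pi e}{1-r}-d.$$
Now apply this inequality to $(\sqrt c\,X,Z,\sqrt c\,Y)$. The left side becomes $d\log\big(2\pi e\,c\sqrt{N(X)N(Y)}\big)-cg$. The choice $1/c=(1-r)\sqrt{N(X)N(Y)}$ gives $cg\ge d$, which is (1).

**Step 3: the remaining rates.** For other finite rates, increase $R_1,R_2$ slightly and use continuity. If both are infinite, (1) is trivial. By symmetry it remains to treat $R_1<\infty=R_2$.

Let $Z_k=\lfloor kY\rfloor$ coordinatewise. It has finite entropy because $Y$ has a finite second moment. Given $Z_k$, draw $Y_k$ from $p_{Y|Z_k}$ independently of $(X,Y)$. Then $Y_k\sim p_Y$ and $\|Y_k-Y\|\le\sqrt d/k$. Also, $I(X;Z_k)\le I(X;Y)\le R_1$ and $I(Y_k;Z_k)<\infty$. Apply the finite case to $X\leftrightarrow Z_k\leftrightarrow Y_k$, bound the second factor $\rho$ by $1$, and let $k\to\infty$. $\square$

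*Proof of Theorem 2.* Every code gives a chain $X^n\leftrightarrow(Z,U)\leftrightarrow Y^n$ with
$$I(X^n;Z,U)=I(X^n;Z|U)\le nR,\qquad I(Y^n;Z,U)\le n(R+C).$$
Apply Theorem 1 in dimension $nd$. Since $N(X^n)=N(X)$, $N(Y^n)=N(Y)$ and $W_2^2$ is additive over products, (2) follows.

For scalar Gaussians and finite $R,C$, Xie et al. (2024, Theorem 2) show that the infimum of the distortion over codes with at most $e^{nR}$ messages and $e^{nC}$ seeds is
$$W_2^2+2\sigma_X\sigma_Y\Big(1-\sqrt{(1-e^{-2R})(1-e^{-2(R+C)})}\Big).$$
Use such codes independently on the $d$ coordinates, at rates $R/d$ and $C/d$. This gives equality for finite $C$. The case $C=\infty$ follows by monotonicity in $C$. $\square$

*Proof of Theorem 3.* It suffices to take $C=0$. Then $D^{(\infty)}$ is the infimum of $\mathbb E\|X-Y\|^2$ over chains with the given marginals and $I(X;Z),I(Y;Z)\le R$ (Saldi et al., 2015; Liu et al., 2022, Theorem 5). If $R=0$ or $\sigma_X\sigma_Y=0$, a constant $Z$ works by Cauchy–Schwarz.

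Otherwise, let $(X,Y')$ be an optimal coupling. Set $S=aX+Y'/a$ with $a^2=\sigma_Y/\sigma_X$, so that $\mathrm{Var}(S)\le ds$ for $s=4\sigma_X\sigma_Y$. Let $Z$ be $S$ plus independent Gaussian noise of variance $s/(e^{2R/d}-1)$ per coordinate. The Gaussian capacity bound and linear estimation give
$$I(X,Y';Z)\le R,\qquad\mathbb E\|S-\mathbb E[S|Z]\|^2\le ds\,e^{-2R/d}.$$
Given $Z$, draw $Y$ from $p_{Y'|Z}$ independently of $X$. Using $4\langle u,v\rangle\le\|au+v/a\|^2$, we obtain
$$\mathbb E\|X-Y\|^2-W_2^2=2\,\mathbb E\big\langle X-\mathbb E[X|Z],\,Y'-\mathbb E[Y'|Z]\big\rangle\le\tfrac12ds\,e^{-2R/d}.\qquad\square$$

*Proof of Corollary 1.* Assume that the left side is finite. Then $I\triangleq I(X;Y)$ and $H\triangleq h(X)+h(Y)-d\log(2\pi)$ are finite. Let $I_\theta=-\frac d2\log(1-\theta^2)$.

The function $a\mapsto d\log(1-\rho(a))$ has derivative $-(1+\rho(a))/\rho(a)$, so it is convex. With $g$ as above, Theorem 1 for $Z=Y$ and the tangent line at $I_\theta$ give
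$$\frac g{1-\theta}\ \ge\ d+d\log\frac g{d(1-\theta)}\ \ge\ H-\frac{1+\theta}\theta(I-I_\theta).$$
Expanding the Gaussian densities gives
$$(1+\theta)\mathrm{KL}(p_{X,Y}\|\gamma_\theta)-\mathrm{KL}(p_X\|\gamma)-\mathrm{KL}(p_Y\|\gamma)=(1+\theta)(I-I_\theta)-\theta H+\frac{\theta\,(2g+W_2^2)}{2(1-\theta)}.$$
The two displays prove the inequality. For translates of $\gamma_\theta$ we have $I=I_\theta$, $H=d$ and $g=d(1-\theta)$, so equality holds. $\square$

## A.3 AUXILIARY RESULTS

**Lemma 1** (Existence). For a regular pair, $M(\phi,\psi)$ is finite and attained. Every admissible chain satisfies
$$F\le d\log(\pi e\,m/d)-\eta m,\qquad m\triangleq\mathbb E(\|X\|^2+\|Y\|^2).\tag{7}$$

*Proof.* Inequality (7) follows from the Gaussian maximum entropy bound. Thus $M<\infty$, and $m$ is bounded along a maximizing sequence.

Let $\mathcal P$ be the Polish space of probability measures on $\mathbb R^d$, with the weak topology. Replacing $Z$ by the pair of conditional laws $(p_{X|Z},p_{Y|Z})\in\mathcal P^2$ preserves the Markov property and $F$. So we may assume that the chains have the form $\Pi_n(da,db)\,a(dx)\,b(dy)$.

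The sets $\{(a,b):\int\|x\|^2da+\int\|y\|^2db\le k\}$ are compact. By Markov's inequality, $(\Pi_n)$ is tight. Along a subsequence $\Pi_n\to\Pi$. Testing against products of bounded continuous functions shows that the joint laws converge weakly to $\Pi(da,db)\,a(dx)\,b(dy)$. This limit is a Markov chain with finite second moments.

Let $q$ be the Gaussian density proportional to $e^{-\eta\|x\|^2}$. Up to an additive constant, $-F$ equals
$$\mathrm{KL}(p_X\|q)+\mathrm{KL}(p_Y\|q)+\lambda_1I(X;Z)+\lambda_2I(Y;Z)+\mathbb E\big[G-\eta(\|X\|^2+\|Y\|^2)\big].$$
Each term is nonnegative and weakly lower semicontinuous. The limit is therefore admissible and maximizes $F$. $\square$

For a maximizing chain, define
$$T\triangleq\nabla\phi(X),\qquad\hat Y\triangleq\mathbb E[Y|Z],\qquad\bar Y\triangleq\mathbb E[Y|X]=\mathbb E[\hat Y|X],\qquad V\triangleq T-\bar Y,$$
and the finite numbers
$$A\triangleq\mathbb E\|Y-\hat Y\|^2,\qquad B\triangleq\mathrm{Var}(\bar Y),\qquad J\triangleq\mathbb E\|V\|^2,\qquad K\triangleq\mathbb E\langle V,\bar Y\rangle.$$

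**Lemma 2** (First-Order Conditions). For a maximizing chain, $X$ has an almost everywhere positive density, and
$$\mathbb E\langle V,\xi(X)\rangle=\mathbb E\operatorname{div}\xi(X)\quad\text{for every Lipschitz }\xi:\mathbb R^d\to\mathbb R^d,\tag{8}$$
$$\mathbb E\|\hat Y-\bar Y\|^2=\lambda_1K.\tag{9}$$

*Proof.* Suppose that the density vanishes on a bounded set of positive measure. With probability $\epsilon$, independently replace $X$ by a uniform point of that set. Then $h(X)$ increases by $\epsilon\log(1/\epsilon)+O(\epsilon)$, the information $I(X;Z)$ does not increase, and $\mathbb E\,G$ changes by $O(\epsilon)$. This contradicts maximality.

For small $|\epsilon|$, the map $x\mapsto x+\epsilon\xi(x)$ is a bi-Lipschitz bijection. Applying it to $X$ preserves $I(X;Z)$ and adds $\mathbb E\log\det(\mathrm{Id}+\epsilon D\xi(X))$ to $h(X)$. The derivative of $F$ at zero is $\mathbb E\operatorname{div}\xi(X)-\mathbb E\langle T-Y,\xi(X)\rangle$. It must vanish, which proves (8).

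Write $\hat Y=\hat y(Z)$. With $p_X$ and $p_{Z,Y}$ fixed, maximality says that $p_{X,Z}$ minimizes
$$\tfrac12\mathbb E\|X-\hat y(Z)\|^2+\lambda_1I(X;Z)$$
among couplings of $p_X$ and $p_Z$. We use the structure theorem for entropic transport (Nutz, 2021, Theorem 4.2). If a cost $c\ge0$ is integrable under the product of the marginals, then the minimizer of $\mathbb E\,c+\lambda I$ has density $e^{f(x)+b(z)-c(x,z)/\lambda}$ with respect to that product, for real measurable $f,b$. After absorbing the squared norms, our density takes the form
$$\exp\big(\langle x,\hat y(z)\rangle/\lambda_1+b(z)-\Lambda(x)\big).$$
The marginal constraint gives $e^{\Lambda(x)}=\int e^{\langle x,\hat y\rangle/\lambda_1+b}\,dp_Z$ for $p_X$-almost every $x$, hence for Lebesgue-almost every $x$. The set where this Laplace transform is finite is convex, so it is all of $\mathbb R^d$. We may therefore take $\Lambda$ smooth, with
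$$\lambda_1\nabla\Lambda(X)=\bar Y,\qquad\lambda_1^2\Delta\Lambda(X)=\mathbb E\big[\|\hat Y-\bar Y\|^2\,\big|\,X\big].$$
Apply (8) to $\xi(x)=\chi(x/k)\lambda_1\nabla\Lambda(x)$, where $\chi$ is smooth, compactly supported and equal to $1$ near zero. Dominated convergence as $k\to\infty$ gives (9). $\square$

Regarding $V$ as a function of $x$, (8) says that $\nabla p_X=-Vp_X$ in the sense of distributions. Hence $\sqrt{p_X}\in H^1(\mathbb R^d)$, and $J$ is the Fisher information of $X$. Taking $\xi$ constant, $\xi=\nabla\phi$ and $\xi(x)=x-\mathbb EX$ gives, respectively,
$$\mathbb EV=0,\qquad\mathbb E\,\Delta\phi(X)=J+K,\qquad J\,\mathrm{Var}(X)\ge d^2.\tag{10}$$
The error $Y-\hat Y$ is orthogonal to functions of $(X,Z)$, and $\hat Y-\bar Y$ is orthogonal to functions of $X$. With (9), this gives
$$\mathrm{Var}(Y)=A+\lambda_1K+B,\qquad\mathrm{Var}(T)=B+2K+J,\qquad\mathbb E\|Y-T\|^2=A+\lambda_1K+J.\tag{11}$$
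Since $\mathbb ET=\mathbb EY$,
$$\delta\triangleq\mathbb E\|T\|^2-\mathbb E\|Y\|^2=\mathrm{Var}(T)-\mathrm{Var}(Y)=J-A+(2-\lambda_1)K.\tag{12}$$

The next lemma is the central step. It combines two perturbations to show that $\delta\ge0$.

**Lemma 3** (Second-Order Conditions). A maximizing chain satisfies
$$\delta\ge\alpha B-\beta K,\qquad\delta\ge\beta J-\alpha K.\tag{13}$$
Consequently,
$$(\alpha+\beta)\,\delta\ge\mathbb E\big\|\alpha(\bar Y-\mathbb EY)-\beta V\big\|^2.\tag{14}$$

*Proof.* Fix a coordinate $i$ and a bounded function $u=u(Y)$ of mean zero. Put $u_Z=\mathbb E[u|Z]$ and $u_X=\mathbb E[u|X]$. Each perturbation below is admissible for small $|\epsilon|$ and changes $F$ by $c\epsilon+\frac12\kappa\epsilon^2+o(\epsilon^2)$. Maximality forces $c=0$ and $\kappa\le0$. We may expand $\phi$ to second order inside expectations by Rademacher's theorem and dominated convergence, because $\nabla\phi$ is Lipschitz and $X$ has a density.

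*Tilting.* Multiply the law of $(X,Z,Y)$ by $1+\epsilon u(Y)$, and then translate $X$ by $\epsilon e_i$. Both operations preserve the Markov property. Before translation, the law of $X$ is multiplied by $1+\epsilon u_X$. The laws of $Z$ and $(X,Z)$ are multiplied by $1+\epsilon u_Z$, and those of $Y$ and $(Y,Z)$ by $1+\epsilon u$.

For bounded $w$ of mean zero, $\mathbb E[(1+\epsilon w)\log(1+\epsilon w)]=\frac{\epsilon^2}2\mathbb Ew^2+O(\epsilon^3)$. The coefficients of $\epsilon^2/2$ in $h(X)$, $h(Y)$, $I(X;Z)$ and $I(Y;Z)$ are therefore
$$-\mathbb Eu_X^2,\qquad-\mathbb Eu^2,\qquad-\mathbb Eu_X^2,\qquad-\mathbb Eu_Z^2.$$
The coefficient in $\mathbb E\,G$ is $2\mathbb E[u(T_i-Y_i)]+\mathbb E\,\partial_i^2\phi(X)$. Thus
$$(\lambda_1-1)\mathbb Eu_X^2-\mathbb Eu^2+\lambda_2\mathbb Eu_Z^2-2\mathbb E[u(T_i-Y_i)]-\mathbb E\,\partial_i^2\phi(X)\le0.$$
This expression is continuous in $u\in L^2$. Let $u\to Y_i-\mathbb EY_i$ and sum over $i$. By (9) and (10),
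$$(\lambda_1-1)B+\mathrm{Var}(Y)+\lambda_2(B+\lambda_1K)-2(B+K)-(J+K)\le0.$$
Substituting $\mathrm{Var}(Y)=B+2K+J-\delta$ gives the first inequality in (13).

*Splitting.* Let $\zeta$ be a uniform sign independent of $(X,Z)$, and put $w=u-u_Z$. Set $Z'=(Z,\zeta)$ and $X'=X+\epsilon\lambda_2\zeta e_i$. Given $(X,Z,\zeta)$, draw $Y'$ from $(1+\epsilon\zeta w)\,p_{Y|Z}$.

Then $X'\leftrightarrow Z'\leftrightarrow Y'$ is a Markov chain, and $(X,Z,Y')$ has the law of $(X,Z,Y)$. So $h(Y')=h(Y)$, and the chain rule gives
$$h(X')-h(X)=I(X';Z')-I(X;Z)=I(X';\zeta),$$
$$I(Y';Z')-I(Y;Z)=\tfrac{\epsilon^2}2\mathbb Ew^2+o(\epsilon^2).$$
The change in $\mathbb E\,G$ is $\frac{\epsilon^2}2\lambda_2^2\,\mathbb E\,\partial_i^2\phi(X)-\epsilon^2\lambda_2\mathbb E[wY_i]+o(\epsilon^2)$.

To expand $I(X';\zeta)$, put $\tau=\epsilon\lambda_2$ and $f_\pm(x)=\sqrt{p_X(x\mp\tau e_i)}$. Then
$$I(X';\zeta)=\int(f_+-f_-)^2\,k(f_+/f_-)\,dx,\qquad k(s)\triangleq\frac{s^2\log\frac{2s^2}{1+s^2}+\log\frac2{1+s^2}}{2(s-1)^2}.$$
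With $k(1)=\frac12$, the function $k$ is bounded and continuous on $(0,\infty)$. As $\tau\to0$, we have $(f_+-f_-)/\tau\to V_i\sqrt{p_X}$ in $L^2$ and $f_+/f_-\to1$ locally in measure. Hence $I(X';\zeta)=\frac{\tau^2}2\mathbb EV_i^2+o(\tau^2)$.

Maximality now gives
$$(1-\lambda_1)\lambda_2^2\,\mathbb EV_i^2-\lambda_2\mathbb Ew^2-\lambda_2^2\,\mathbb E\,\partial_i^2\phi(X)+2\lambda_2\mathbb E[wY_i]\le0.$$
Let $u\to Y_i-\mathbb EY_i$, so that $w\to Y_i-\hat Y_i$, and sum over $i$. Using (10), we obtain $A\le\lambda_1\lambda_2J+\lambda_2K$. By (12), this is the second inequality in (13).

Finally, multiply the two inequalities in (13) by $\alpha$ and $\beta$, respectively, and add them. The right side becomes $\alpha^2B-2\alpha\beta K+\beta^2J$, which is the right side of (14). $\square$

**Lemma 4** (Monotonicity). Let $(\phi,\psi)$ be regular. Then $\phi_t=Q_t\phi$ and $\psi_t=\psi+\frac t2\|\cdot\|^2$ form a regular pair, and $M_t\triangleq M(\phi_t,\psi_t)\ge M_0$ for all $t>0$.

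*Proof.* Fix $t_0>0$, and let $L$ be a Lipschitz constant of $\nabla\phi$. For $0<t\le t_0$,
$$\phi_t(x)+\psi_t(y)-\langle x,y\rangle=\min_{x'}\Big\{G(x',y)+\frac{\|x-x'-ty\|^2}{2t}\Big\}.$$
By Cauchy–Schwarz,
$$\|x\|^2+\|y\|^2\le(3+t_0^2)\big(\|x'\|^2+\|y\|^2+\|x-x'-ty\|^2\big).$$
So the pairs are regular, with one constant $\eta$ valid for all $t\in[0,t_0]$. Evaluating $F$ at a fixed chain bounds $M_t$ below on this interval. By (7), all maximizers for $t\in[0,t_0]$ then satisfy $\mathbb E\|Y\|^2\le m_0$, for one finite $m_0$.

Taking $x'=x-s\nabla\phi_t(x)$ in the definition of $Q_s\phi_t$ gives
$$\phi_{t+s}(x)\le\phi_t(x)-\tfrac s2(1-Ls)\|\nabla\phi_t(x)\|^2.$$
Evaluate the functional for time $t+s$ at a maximizer for time $t$. Lemma 3 gives $\mathbb E\|T\|^2\ge\mathbb E\|Y\|^2$ for that maximizer. Hence, for $0<s\le1/L$,
$$M_{t+s}\ge M_t+\tfrac s2\big[(1-Ls)\mathbb E\|T\|^2-\mathbb E\|Y\|^2\big]\ge M_t-\tfrac12Lm_0s^2.$$
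Sum over $k$ steps of size $s=t_0/k$ and let $k\to\infty$. This proves $M_{t_0}\ge M_0$. $\square$

**Lemma 5** (Limiting Value). Let $(\phi_n,\psi_n)$ be regular pairs whose gradients are both $L_n$-Lipschitz, where $L_n\to1$. Then $\limsup_nM(\phi_n,\psi_n)\le M_*$.

*Proof.* Take a maximizer for each $n$. The constants $\alpha,\beta$ are symmetric in the two indices, so Lemmas 2 and 3 also apply with $(X,\phi,\lambda_1)$ and $(Y,\psi,\lambda_2)$ exchanged. Mark the resulting quantities with primes.

We have $J,K\ge0$ by (9), and $J+K\le L_nd$ by (10). Since $A,\delta\ge0$, identity (12) bounds both $A$ and $\delta$. Then (13) bounds $B$. The same holds for the primed quantities, so both variances are bounded by (11).

Also, $\mathrm{Var}(T)\le L_n^2\mathrm{Var}(X)$ and $\mathrm{Var}(T')\le L_n^2\mathrm{Var}(Y)$. Therefore
$$\delta+\delta'\le(L_n^2-1)\big(\mathrm{Var}(X)+\mathrm{Var}(Y)\big)\to0,$$
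and both $\delta$ and $\delta'$ tend to zero.

Pass to a subsequence that attains the limit superior and on which all these numbers converge. In the next two displays, the symbols denote their limits. By (14), $\alpha(\bar Y-\mathbb EY)-\beta V$ tends to zero in $L^2$ norm. Pairing it with $V$ and with $\bar Y-\mathbb EY$ gives $\alpha K=\beta J$ and $\alpha B=\beta K$.

Write $J+K=\ell d$ and $J'+K'=\ell'd$, where $\ell,\ell'\in[0,1]$. Since $\beta/\alpha=r/(1-r)$ by (5),
$$J=(1-r)\ell d,\qquad K=r\ell d,\qquad\mathrm{Var}(Y)=B+2K+J=\frac{\ell d}{1-r}.$$
Likewise $\mathrm{Var}(X)=\ell'd/(1-r)$. The last inequality in (10) gives $\ell\ell'\ge1$, so $\ell=\ell'=1$. Now (11) and (12) yield
$$A=\frac{d(1-\rho_2^2)}{1-r},\qquad A'=\frac{d(1-\rho_1^2)}{1-r},\qquad\mathbb E\|Y-T\|^2=2d.$$

It remains to bound each term of $F$ along the subsequence. Stam's inequality $N(X)J\ge d$ (see Dembo et al., 1991) and the bound $N(X)\le\mathrm{Var}(X)/d$ give $N(X)\to1/(1-r)$. The same holds for $N(Y)$. Thus
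$$h(X)+h(Y)\to d\log\frac{2\pi e}{1-r}.$$

Since $h(Y|Z)\le\frac d2\log(2\pi eA/d)$,
$$I(Y;Z)\ge\frac d2\log\frac{d\,N(Y)}A\to R_2.$$
In the same way, $\liminf I(X;Z)\ge R_1$.

Finally, $G(\cdot,y)$ is nonnegative and has an $L_n$-Lipschitz gradient. A gradient step of size $1/L_n$ shows that $G(x,y)\ge\|\nabla\phi_n(x)-y\|^2/(2L_n)$. Hence $\liminf\mathbb E\,G\ge d$. Substituting these estimates into $F$ gives $\limsup F\le M_*$. $\square$
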